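# Block Kicking: Polynomial Iteration Bounds for ADMM on ShapeFit and on Strictly Feasible Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ShapeKick solves the ShapeFit location recovery program by the alternating direction method of multipliers (ADMM), raising a scalar penalty whenever progress stalls. We show that, started from zero, every such schedule can need $\Omega(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$, even on three noiseless cameras. We then show that this slowdown can be removed by changing only the penalty. Consider any convex problem $\min f+g$ on $\mathbb R^m$ with a minimizer and a Slater point. Let $L$ be a given bound on $\log m$, on the number of bits of accuracy required, and on the logarithms of the solution norm and the Slater parameters. Under our penalty rule, ADMM with exactly solved subproblems stops after $O(m^3L^4\log^2 2m)$ iterations. No smoothness, strong convexity or error bound is assumed. The rule reads only residuals and multipliers, and the penalty matrix is block diagonal when $g$ is separable. In particular, ADMM with adaptive diagonal penalties solves strictly feasible linear and convex quadratic programs in time polynomial in the input length and in $\log(1/\varepsilon)$. The guarantees are theoretical, and their constants are large.

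## 1 Introduction

A global structure-from-motion system matches images, estimates camera orientations and pairwise directions, and then places all cameras at once. The last step must tolerate gross errors in the directions. The convex program ShapeFit [10] does so provably, and Goldstein, Hand, Lee, Voroninski and Soatto [9] made it fast by solving it with ADMM. They also point to a familiar difficulty: on problems of this kind, ADMM gains its first digits quickly and then stalls. Their remedy, ShapeKick, multiplies the penalty by ten at each stall. They report that this saves time but gives up final accuracy.

This raises a question about ADMM itself. *Is the stall inherent in the iteration, or can a rule for choosing the penalty always remove it?* By removing it we mean an iteration count polynomial in the dimension and in the number of digits, as for the ellipsoid and interior-point methods.

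We answer this question for convex problems with a minimizer and a Slater point. Raising one scalar penalty is not enough. It is enough to repeat the ShapeKick schedule, while also raising the penalty of each block in the direction in which its multiplier has drifted.

### 1.1 Related work and contributions

Exact recovery from corrupted directions is known for ShapeFit [10], for the least unsquared deviations program [20, 16], and for cycle-based filtering [17]. We address the computational side, on arbitrary graphs and data.

With a fixed penalty, ADMM [2] converges at sublinear rates on general convex problems [12, 13, 6]. Linear rates hold under smoothness and strong convexity [8] or under error bounds [14]. Restarted first-order methods for linear programming converge linearly as well [1, 4]. All of these linear rates depend polynomially on a condition measure, which can be exponential in the input length.

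Penalty adaptation goes back to Powell [22], whose method of multipliers raises the penalties of individual constraints. For ADMM there are residual balancing [11], variable penalty matrices [15], spectral rules [27] and diagonal penalties [25]. The term "kicking" comes from [19]. Recent work on per-constraint adaptation for quadratic programs [28] gives linear rates that apply once the active set has been identified. We know of no earlier penalty rule with a polynomial iteration bound, even for linear programming. Other approaches bring in interior-point machinery, by running ADMM on barrier subproblems [18] or by rescaling with a central-path Hessian [26].

The closest ideas come from rescaling algorithms: Shor's space dilation [24], the rescaled perceptron [7], and Chubanov's method and its descendants [3, 21, 5]. From them we borrow the plan of stretching a direction in which the target is thin and counting the stretches with a determinant. Those methods use purpose-built inner steps, and the conic ones reduce optimization to feasibility. Our task is to find the thin directions in a single ADMM trajectory for the original problem, although its iterates are infeasible and its objective values can lie below the optimum.

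**Summary of contributions.** We give a penalty rule under which ADMM has polynomial iteration complexity on convex problems with a minimizer and a Slater point (Theorem 1). It covers ShapeFit and strictly feasible linear and convex quadratic programs (Corollaries 1 and 2). For strictly feasible convex feasibility problems, a simpler version needs no problem constants and converges linearly (Theorem 2). Finally, no nondecreasing scalar schedule has such a guarantee (Theorem 3).

### 1.2 Problem formulation

Write $|\cdot|$ for the Euclidean norm, and split $x\in\mathbb R^m$ into blocks $x_i$. We consider

$$
F^*=\min_x F(x),\qquad F=f+g,\qquad g(x)=\sum_i g_i(x_i), \tag{1}
$$

where $f$ and the $g_i$ are closed proper convex functions, possibly taking the value $+\infty$. A single block is allowed. One ADMM iteration with a positive definite penalty matrix $P$ is

$$
\begin{aligned}
x^+&=\arg\min_{x'}\ f(x')+\langle\lambda,x'\rangle+\tfrac12\langle x'-y,P(x'-y)\rangle,\\
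y^+&=\arg\min_{y'}\ g(y')-\langle\lambda,y'\rangle+\tfrac12\langle x^+-y',P(x^+-y')\rangle,\\
\lambda^+&=\lambda+P(x^+-y^+).
\end{aligned}\tag{2}
$$

If $P$ is block diagonal, the $y$-update splits over the blocks.

Given a graph $([n],E)$ and unit vectors $v_{ij}\in\mathbb R^3$, ShapeFit is

$$
\min_{t_1,\dots,t_n}\ \sum_{ij\in E}\big|\Pi_{v_{ij}^\perp}(t_i-t_j)\big|
\quad\text{s.t.}\quad \sum_{ij\in E}\langle t_i-t_j,v_{ij}\rangle=1,\quad \sum_i t_i=0, \tag{3}
$$

where $\Pi$ denotes orthogonal projection. This is (1) with $m=3|E|$, $x=(t_i-t_j)_{ij\in E}$ and one block per edge. The function $f$ is the indicator of the affine set of feasible $x$. ShapeKick is (2) with $P=\rho I$ and $\rho$ nondecreasing.

**Definition.** An integer $L\ge\max(100,\log_2m)$ is *admissible* for (1) if there are a minimizer $x^*$ and a point $\hat x$ such that

$$
|x^*|,\ |\hat x|\le 2^L,\qquad f(\hat x)+g(\hat x+w)\le F^*+2^L\quad\text{whenever }|w|\le2^{-L}.
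$$

An admissible $L$ exists exactly when $F$ has a minimizer and $\operatorname{dom}f$ meets the interior of $\operatorname{dom}g$, which is Slater's condition. Every larger integer is then admissible too, so $L$ can also serve as the accuracy parameter.

### 1.3 Theoretical guarantees and practical implications

All implied constants are absolute.

**Theorem 1.** *Let $L$ be admissible for (1). Run (2) from $y=\lambda=0$, with the block diagonal penalties chosen by the rule of Sect. 2 on input $L$. The method stops after $O(m^3L^4\log^2 2m)$ iterations, and its last iterate satisfies*

$$
|x-y|\le2^{-12L},\qquad f(x)+g(y)\le F^*+2^{-L}.
$$

*Apart from scalar multiples, the penalty matrix changes fewer than $50mL$ times.*

The iterates are never reset, rejected, averaged or extrapolated. The rule does not evaluate $f$ or $g$ and solves no auxiliary optimization problem.

**Corollary 1 (ShapeFit).** *Consider any feasible instance of (3). Let $L\ge\max(100,\log_23|E|)$ be an integer such that some minimizer has $|x^*|\le2^L$. ADMM with one $3\times3$ penalty per edge finds feasible locations with objective at most $F^*+2^{1-L}$ in $O(|E|^3L^4\log^22|E|)$ iterations.*

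**Corollary 2 (linear and quadratic programs).** *Consider $\min\{\frac12x^\top Hx+c^\top x: Ax=b,\ x\ge0\}$ with rational data and $H\succeq0$. Suppose it has an optimal solution and a feasible point $x>0$. Given $\varepsilon\in(0,1)$, ADMM with adaptive diagonal penalties finds $x$ with $Ax=b$, $x\ge-\varepsilon$ and objective at most $F^*+\varepsilon$. The number of bit operations is polynomial in the input length and in $\log(1/\varepsilon)$.*

When there is no objective, both the rule and the bound simplify.

**Theorem 2.** *Let $f$ and $g$ be the indicators of closed convex sets $C$ and $D=\prod_iD_i$. Suppose that $D$ contains the ball of radius $\eta>0$ about some $z\in C$. There is a penalty rule, depending only on the block sizes, under which every ADMM iterate from $y=\lambda=0$ has $|x-y|\le\varepsilon$ after the first*

$$
O\big(m^2\log(2+|z|/\eta)+m\log(2+|z|/\varepsilon)\big)
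$$

*iterations.*

The original form of kicking cannot achieve bounds of this type.

**Theorem 3.** *There is $c>0$ with the following property. For every $\varepsilon\in(0,c)$ there is a noiseless instance of (3) with three cameras, $F^*=0$ and $|x^*|\le1$, on which ADMM from $y=\lambda=0$, with any nondecreasing scalar penalties, has objective at least $\varepsilon/10$ at every iteration $k\le c/\varepsilon$.*

On the same instances, Corollary 1 reaches objective $\varepsilon^2$ in $O(\log^4(1/\varepsilon))$ iterations.

These results establish what penalty adaptation can achieve in the worst case. They do not show that our particular constants are practical, and for linear programs the bound is weaker than that of interior-point methods. We report no experiments.

### 1.4 Proof outline of Theorem 1

Write $P=\rho Q$, and fix a nearly optimal, strictly feasible point $z$.

With $P$ fixed, either the primal residual soon becomes small or the multiplier drifts by much more than one step (Lemma 2). In the second case, convexity forces $z-y$ to be almost orthogonal to the drift in every block. We can therefore double $\det Q$ by stretching along the drift, while the $Q$-distance from $y$ to $z$ grows by a factor of only $1+O(1/m)$. Slater's condition bounds the trace of $Q$, so this cannot happen often (Lemma 3).

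The orthogonality argument fails if the current Lagrangian value is far below $F^*$. This is why we repeat the ShapeKick schedule. Each pass makes the iterate almost exactly feasible, which certifies that its value is not far below $F^*$ (Lemma 4). A pass without drift then reduces a potential, made of the optimality gap and the dual residual, by a factor that depends only on $m$ (Lemma 5).

## 2 Numerical Approach

The penalty is $P=\rho Q$, with $\rho>0$ and $Q\succeq I$ block diagonal. Put $\|v\|^2=\langle v,Qv\rangle$ and $\|u\|_*^2=\langle u,Q^{-1}u\rangle$, always with the current $Q$.

Each iteration records the usual dual residual $s^+=P(y^+-y)$. The optimality conditions of (2) show that every iterate satisfies

$$
-(\lambda+s)\in\partial f(x),\qquad \lambda\in\partial g(y). \tag{4}
$$

We call any $(x,y,\lambda,s)$ satisfying (4) a *state*. A change of penalty leaves the state unchanged. Define

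$$
r=x-y,\qquad \mathrm{res}=\big(\|r\|^2+\|s\|_*^2/\rho^2\big)^{1/2}.
$$

The rule maintains a number $\delta\ge\mathrm{res}$ and uses the constants

$$
M=50\sqrt m,\qquad \theta=\frac{10^{-6}}L,\qquad N=\frac{16M^2}{\theta^2},\qquad a=\frac{10^{-6}}{m\lceil\log_22m\rceil}.
$$

Since $L\ge\max(100,\log_2m)$, we have $N\le2^{2L}$ and $a\ge2^{-2L}$.

**Stage.** Iterate (2) with $P$ fixed. After the $k$th iteration, let $u$ be the change in $\lambda$ since the stage began, and apply two tests.

1. If $\|u\|_*>M\rho\delta$, the stage ends and is called *drifting*. Apply the *block kick*
$$
Q_i\leftarrow Q_i+\frac{u_iu_i^\top}{\|u\|_*^2}\qquad\text{to all blocks simultaneously,} \tag{5}
$$
and set $\delta^2\leftarrow2\delta^2$.
2. Otherwise, if $k\ge N$ and $\|r\|^2\le\theta\delta^2$, the stage ends and is called *quiet*. Set $\delta^2\leftarrow(\theta+\frac1{100})\delta^2$.

At the end of either kind of stage, set $\rho\leftarrow10\rho$.

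**The rule.** Start with $Q=I$, $\rho=1$ and $\Delta=2^{3L}$, and perform one iteration from $y=\lambda=0$. Throughout, $R$ denotes $N\Delta/a$. Repeat the following *sweep*.

1. Set $\delta\leftarrow\Delta$, and run stages until $\delta\le2^{-12L}$. Let $\kappa$ be the number of drifting stages among them.
2. Set $\Delta\leftarrow\Delta\,(1+25a^2)\,(1+\frac1{20m})^\kappa$.
3. If $R\|s\|_*\le2^{-L-2}$, stop. Otherwise choose $\rho$ with $1.005\|s\|_*\le\rho\Delta\le1.01\|s\|_*$.

By the Cauchy–Schwarz inequality, the matrix produced by (5) lies between $Q$ and $2Q$. Its determinant is $\det Q\cdot\prod_i(1+\|u_i\|_*^2/\|u\|_*^2)\ge2\det Q$. To permit rounding, we allow any block diagonal $Q'$ that lies between $Q$ and the result of (5) and has $\det Q'\ge1.9\det Q$.

For ShapeFit, the $x$-update remains a least-squares problem with the sparsity of the view graph. It needs a new factorization only after a block kick. The multiplier of edge $ij$ lies in $v_{ij}^\perp$, so kicks act only on that plane. Shrinkage becomes the planar problem $\min_y|y|+\frac12\langle y-q,P(y-q)\rangle$. Its solution is $0$ if $|Pq|\le1$. Otherwise it is $\nu(I+\nu P)^{-1}Pq$, where $\nu>0$ solves the scalar equation $|(I+\nu P)^{-1}Pq|=1$.

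## 3 Convergence Analysis

Let $\mathcal L(x,y,\mu)=f(x)+g(y)+\langle\mu,x-y\rangle$, and call $\ell=\mathcal L(x,y,\lambda)$ the *value* of a state. Adding the two subgradient inequalities in (4) gives

$$
\mathcal L(x',y',\lambda)\ \ge\ \ell-\langle s,x'-x\rangle\qquad\text{for all }x',y'. \tag{6}
$$

For a point $z$ and a reference multiplier $\mu$, put

$$
V=\|y-z\|^2+\|\lambda-\mu\|_*^2/\rho^2 .
$$

While the penalty is fixed, we may pass to the coordinates $Q^{1/2}x$ and divide $f$ and $g$ by $\rho$. This makes $\rho=1$ and $Q=I$. It preserves the blocks, $\mathrm{res}$ and $V$, and it divides all values by $\rho$. We call these *normalized coordinates*.

### 3.1 Iterations with a fixed penalty

The first lemma collects variants of standard estimates [12, 13]. We prove them because our initial state may come from a different penalty. In this subsection, subscripts count iterations.

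**Lemma 1.** *Work in normalized coordinates, start from any state, and put $d_k=r_k+s_k$. For $k\ge0$:*

*(a) $\langle r_{k+1},s_{k+1}\rangle\ge0$ and $\mathrm{res}_{k+1}^2\le|d_{k+1}|^2\le\mathrm{res}_k^2-|d_{k+1}-d_k|^2$;*

*(b) $\ell_{k+1}-\ell_k\le-\frac12\mathrm{res}_{k+1}^2+|r_k|^2+|r_{k+1}|^2$;*

*(c) $V_{k+1}\le V_k+2\big(F(z)-\mathcal L(x_{k+1},y_{k+1},\mu)\big)$.*

*Proof.* We have $r_{k+1}=\lambda_{k+1}-\lambda_k$ and $s_{k+1}=y_{k+1}-y_k$. Hence

$$
x_{k+1}-x_k=d_{k+1}-r_k,\qquad \lambda_{k+1}+s_{k+1}=\lambda_k+d_{k+1}.
$$

(a) Monotonicity of $\partial g$ gives $\langle r_{k+1},s_{k+1}\rangle\ge0$, and so $\mathrm{res}_{k+1}\le|d_{k+1}|$. Monotonicity of $\partial f$ gives $\langle d_{k+1}-r_k,\,d_{k+1}-s_k\rangle\le0$. Twice this inner product equals $|d_{k+1}|^2+|d_{k+1}-d_k|^2-\mathrm{res}_k^2$.

(b) Bound $f(x_{k+1})-f(x_k)$ and $g(y_{k+1})-g(y_k)$ using the subgradients of state $k+1$. The terms containing $\lambda_k$ cancel, leaving

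$$
\ell_{k+1}-\ell_k\le-|d_{k+1}|^2+\langle d_{k+1},r_k+r_{k+1}\rangle\le-\tfrac12|d_{k+1}|^2+|r_k|^2+|r_{k+1}|^2 .
$$

(c) Apply (6) to state $k+1$ with $x'=y'=z$, and use $\langle r_{k+1},s_{k+1}\rangle\ge0$. This gives

$$
F(z)-\mathcal L(x_{k+1},y_{k+1},\mu)\ge\langle\lambda_{k+1}-\mu,r_{k+1}\rangle+\langle y_{k+1}-z,s_{k+1}\rangle\ge\tfrac12(V_{k+1}-V_k).\qquad\square
$$

**Lemma 2.** *Suppose a stage starts with $\mathrm{res}\le\delta$. Then it lasts at most $2N$ iterations, and $\mathrm{res}\le\delta$ holds during the stage and after its final updates. If it is quiet and has $K$ iterations, then, in terms of the parameters used during the stage,*

$$
\ell_K-\ell_0\le N\rho\big(-\tfrac12\mathrm{res}_K^2+2\theta\delta^2\big). \tag{7}
$$

*Proof.* Normalize. By Lemma 1(a), $\mathrm{res}$ is nonincreasing and $\sum_k|d_{k+1}-d_k|^2\le\delta^2$. Suppose that $|\lambda_k-\lambda_0|\le M\delta$ for all $k\le K$, where $K\le2N$. For $k\ge1$ we have $|r_k|^2\le\langle d_k,r_k\rangle=\langle d_k,\lambda_k-\lambda_{k-1}\rangle$. Summation by parts gives

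$$
\sum_{k=1}^K|r_k|^2\le\langle d_K,\lambda_K-\lambda_0\rangle-\sum_{k=1}^{K-1}\langle d_{k+1}-d_k,\lambda_k-\lambda_0\rangle\le M\delta^2(1+\sqrt K).
$$

Therefore

$$
\sum_{k=0}^K|r_k|^2\le4M\sqrt N\,\delta^2=\theta N\delta^2 .
$$

So if the first test fails for $2N$ iterations, the second succeeds at some $k\in[N,2N]$. Summing Lemma 1(b) and using $K\ge N$ gives (7).

After a quiet stage, $\mathrm{res}^2\le\theta\delta^2+\delta^2/100$. After a drifting stage, $\mathrm{res}^2\le2\delta^2$, because $Q\preceq Q'\preceq2Q$. These bounds are the updated values of $\delta^2$. $\square$

### 3.2 The effect of a block kick

Suppose that $z$, $F^\circ$ and $\eta>0$ satisfy

$$
f(z)+g(z+w)\le F^\circ\qquad\text{whenever }|w|\le\eta. \tag{8}
$$

For a state, define

$$
B=F^\circ-\ell+\langle s,z-x\rangle,\qquad b_i=g_i(z_i)-g_i(y_i)-\langle\lambda_i,z_i-y_i\rangle\ \ge0 .
$$

Then

$$
\sum_ib_i\le B,\qquad \eta|\lambda|\le B. \tag{9}
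$$

The first inequality follows from $F(z)\le F^\circ$ and the subgradient inequality for $f$. The second follows from (6) with $x'=z$ and $y'=z+w$, by maximizing over $w$.

**Lemma 3.** *Consider a drifting stage that starts with $\mathrm{res}\le\delta$. Suppose that its first and last states both satisfy*

$$
V\le W^2,\qquad F^\circ-\mathcal L(x,y,\mu)\le\rho\delta W .
$$

*Then $V\le(1+0.09/m)W^2$ after the updates of $Q$ and $\rho$, and $\operatorname{tr}Q$ increases by at most $W^2/\eta^2$.*

*Proof.* Normalize, and mark the last state with primes, so that $u=\lambda'-\lambda$. Since $M\delta<|u|\le2W$, we have $\delta\le W/25$. Both states satisfy

$$
B=F^\circ-\mathcal L(x,y,\mu)-\langle\lambda-\mu,r\rangle+\langle s,z-y\rangle-\langle s,r\rangle\le\delta W+\delta W+\delta^2\le3\delta W .
$$

In each block,

$$
b_i-b_i'=\langle u_i,z_i-y_i'\rangle+c_i,\qquad c_i=g_i(y_i')-g_i(y_i)-\langle\lambda_i,y_i'-y_i\rangle,
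$$

and convexity gives $0\le c_i\le\langle u_i,y_i'-y_i\rangle$. By (9),

$$
\sum_i|\langle u_i,z_i-y_i'\rangle|\le6\delta W+\langle u,y'-y\rangle .
$$

Monotonicity of $\partial f$ says that $\langle u+s'-s,\ y'-y+r'-r\rangle\le0$. We also know that $|u|,|y'-y|\le2W$ and $|r'-r|,|s'-s|\le2\delta$. Hence $\langle u,y'-y\rangle\le8\delta W+4\delta^2\le9\delta W$. The kick therefore increases $\|y'-z\|^2$ by at most

$$
\frac{\sum_i\langle u_i,z_i-y_i'\rangle^2}{|u|^2}\le\frac{(15\delta W)^2}{(M\delta)^2}=\frac{0.09}m\,W^2 .
$$

The multiplier term of $V$ cannot increase when $Q$ and $\rho$ increase.

Now return to the original coordinates, where $B\le3\rho\delta W$. By (9), $|u|\le6\rho\delta W/\eta$. The trace increases by at most $|u|^2/\|u\|_*^2\le36W^2/(M\eta)^2\le W^2/\eta^2$. $\square$

### 3.3 Sweeps

We now assume that $L$ is admissible. The convex function $p(w)=\inf_x f(x)+g(x+w)$ equals $F^*$ at $0$ and is at most $F^*+2^L$ for $|w|\le2^{-L}$. It therefore has a subgradient $\lambda^*$ at $0$, and

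$$
\mathcal L(x,y,\lambda^*)\ge F^*\quad\text{for all }x,y,\qquad|\lambda^*|\le2^{2L}. \tag{10}
$$

In particular, $-\lambda^*\in\partial f(x^*)$ and $\lambda^*\in\partial g(x^*)$. Fix

$$
z=x^*+2^{-6L}(\hat x-x^*),\qquad F^\circ=F^*+2^{-5L},\qquad\eta=2^{-7L}.
$$

Convexity gives (8), and $|z|\le2^L$.

Let $R_1\le2^{7L}$ be the initial value of $R$. At any moment of sweep $h$, let $T$ be the total number of block kicks so far, and put

$$
\widehat R=R_1(1+25a^2)^h\big(1+\tfrac1{20m}\big)^T .
$$

At the end of a sweep, $\widehat R$ equals the updated $R$. At the start of a sweep, put

$$
\xi=N\rho\Delta^2=aR\rho\Delta .
$$

**Lemma 4.**

*(a) Throughout every sweep, $\mathrm{res}\le\delta$, $\|y-z\|\le\widehat R$ and $\operatorname{tr}Q\le m+T\widehat R^2/\eta^2$.*

*(b) At the start of every sweep after the first, $\xi\ge2^{-3L-2}$ and $-2\xi/a\le F^\circ-\ell\le\xi/20$.*

*(c) If the method stops, its last iterate has the accuracy stated in Theorem 1.*

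*Proof.* We use induction on the sweep.

*Start of a sweep.* In the first sweep take $\mu=\lambda^*$, and let $G=2^{2L+1}\ge|x^*|+|\lambda^*|$. Proximal maps are firmly nonexpansive, so the initial iteration gives

$$
|x-x^*|\le G,\qquad |y-x^*|^2+|\lambda-\lambda^*|^2\le|x-x^*-\lambda^*|^2\le4G^2 .
$$

Here $r=\lambda$ and $s=y$. Thus $\mathrm{res}\le5G\le\Delta$ and $V\le R^2$.

In a later sweep, take $\mu$ to be the multiplier of its initial state. Then $V=\|y-z\|^2\le R^2$ by induction. Also $\mathrm{res}^2\le2^{-24L}+(\Delta/1.005)^2\le\Delta^2$. In both cases, Lemma 2 maintains $\mathrm{res}\le\delta$.

*During a sweep.* Keep $R$ and $\Delta$ at their values at the start of the sweep. Number its stages $j=0,1,\dots$, with parameters $\rho_j=10^j\rho_0$ and $\delta_j$, and put $\gamma_j=\rho_j\delta_j$. The sequence $\gamma_j$ is nondecreasing. Hence, for $i\le j$,

$$
\delta_i\le\Delta\min\big(2^{i/2},\ 10^{-i}\gamma_j/\gamma_0\big).
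$$

We claim that every state of stage $j$ satisfies

$$
F^\circ-\mathcal L(x,y,\mu)\le e_j:=10aR\min\big(2^{j/2}\gamma_0,\ \gamma_j\big). \tag{11}
$$

In the first sweep, the left side is at most $2^{-5L}$ by (10), which suffices.

In a later sweep, measure distances with the matrix $Q$ from the start of the sweep. Later matrices dominate it. An iteration of stage $i$ moves $y$ by at most $\delta_i$, and $r$ has length at most $\delta_i$ during that stage. So $x$ has moved by at most

$$
(2N+2)\sum_{i\le j}\delta_i\le8aR\min\big(2^{j/2},\ \gamma_j/\gamma_0\big).
$$

Apply (6) to the initial state of the sweep. That state has $\|s\|_*\le\gamma_0$ and, by (b), $F^\circ-\ell\le aR\gamma_0$. This proves (11).

By Lemma 1(c), the ADMM iterations of the whole sweep add to $V$ a total of at most

$$
\sum_j2N\cdot\frac{2e_j}{\rho_j}\le40a^2R^2\sum_j\Big(\frac{\sqrt2}{10}\Big)^j\le50a^2R^2 .
$$

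Maintain an upper bound $W^2$ on $V$. It starts at $R^2$, receives these increments, and is multiplied by $1+0.09/m$ at each block kick. Lemma 3 justifies the multiplication, since $W\ge R$ and $e_j\le\gamma_jR$. Finally, $1+50a^2\le(1+25a^2)^2$ and $1+0.09/m\le(1+\frac1{20m})^2$. Hence $W\le\widehat R$, and (a) follows from Lemma 3.

*End of a sweep.* Use the updated $R$, and put $\omega=R\|s\|_*$ and $e=F^\circ-\ell$. We have $|r|\le\|r\|\le2^{-12L}$ and $\|x-z\|\le2R$. By (9),

$$
0\le B\le e+2\omega,\qquad|\langle\lambda,r\rangle|\le2^{-5L}B .
$$

If the method stops, then

$$
f(x)+g(y)=\ell-\langle\lambda,r\rangle\le\ell+B\le F^\circ+2\omega\le F^*+2^{-L},
$$

which proves (c).

Otherwise $\omega>2^{-L-2}$. By (10),

$$
e\le2^{-5L}+\langle\lambda^*-\lambda,r\rangle\le2^{-5L}+2^{-10L}+2^{-5L}(e+2\omega).
$$

It follows that $e\le2^{2-5L}(1+\omega)\le2^{5-4L}\omega\le a\omega/20$. Also $e\ge-2\omega$, and the next sweep has $\xi\ge a\omega$. This proves (b). $\square$

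At the start of each sweep after the first, define the potential

$$
\Phi=\ell-F^\circ+\xi/10 .
$$

Lemma 4(b) gives

$$
2^{-3L-7}\le\xi/20\le\Phi\le3\xi/a. \tag{12}
$$

**Lemma 5.** *Consider a sweep that starts with $\Delta\le2^{11L}$ and has $\kappa$ drifting stages. It has at most $8L+\kappa$ quiet stages. Suppose that another sweep follows, with initial quantities $\xi'$ and $\Phi'$. Then $\xi'\le2\cdot16^\kappa\xi$. If the given sweep is not the first, then also*

$$
\Phi'\le(1-a/45)\,\Phi\quad\text{if }\kappa=0,\qquad\qquad\Phi'\le(2000/a)^\kappa\,\Phi\quad\text{if }\kappa\ge1 .
$$

*Proof.* A quiet stage divides $\delta$ by more than $8$, and a drifting stage multiplies it by $\sqrt2$. The sweep ends once $\delta\le2^{-12L}$, which gives the count of quiet stages.

At the end of the sweep,

$$
\|s\|_*\le\rho\delta\le\gamma_0\,200^{\kappa/2}(1+100\theta)^{(8L+\kappa)/2}.
$$

We have $\xi=aR\gamma_0$ and $\xi'\le1.01\,aR'\|s\|_*$, where $R'$ is the updated radius. Hence $\xi'\le2\cdot16^\kappa\xi$. With (12), this gives $\Phi'\le(120/a)16^\kappa\Phi$, which settles the case $\kappa\ge1$.

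Now let $\kappa=0$. Let $\beta\Delta$ be the value of $\mathrm{res}$ at the last iteration of stage $0$, before $\rho$ changes. Since $N\rho_j\delta_j^2=(0.1+10\theta)^j\xi$, summing (7) over the stages gives

$$
\ell'-\ell\le(-\beta^2/2+3\theta)\,\xi .
$$

The quantity $\rho^2\mathrm{res}^2=\rho^2\|r\|^2+\|s\|_*^2$ does not increase within a stage. Multiplying $\rho$ by ten after stage $j$ adds at most $99\theta\gamma_j^2$ to it. There are at most $8L$ stages, and $\gamma_j^2=(1+100\theta)^j\gamma_0^2$. So the final state has $\|s\|_*^2\le(\beta^2+0.01)\gamma_0^2$, and $\xi'\le1.02(\beta+0.1)\xi$. Therefore

$$
\Phi'-\Phi\le\big(-\tfrac12\beta^2+0.102\beta+3\theta+0.0102-0.1\big)\xi\le-\frac\xi{15}\le-\frac a{45}\Phi .\qquad\square
$$

### 3.4 Proof of Theorem 1

We show by induction on $h$ that sweep $h$, if it is reached, starts with $\Delta\le2^{11L}$ and has $T<50mL$ throughout. Consider any moment of sweep $h$. By the induction hypothesis, Lemma 5 applies to all earlier sweeps.

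The first sweep has $\xi\le2^{8L}$. If it has $\kappa$ block kicks, the second sweep starts with $\Phi\le2^{10L+3}16^\kappa$. Let $q$ be the number of sweeps among $2,\dots,h-1$ that have no block kick. For $h\ge2$, the potential at the start of sweep $h$ satisfies

$$
2^{-3L-7}\le\Phi\le2^{10L+3}(2000/a)^Te^{-aq/45}. \tag{13}
$$

Since $h\le q+T+2$, we obtain

$$
h\le T+2+\frac{45}a\Big(10L+T\ln\frac{2000}a\Big). \tag{14}
$$

This also holds for $h=1$. We have $\ln(2000/a)\le22\lceil\log_22m\rceil$, so (14) gives $25a^2h\le L/50+T/(20m)$. Writing $\chi=T/m$, we get

$$
\ln(\widehat R/R_1)\le L/50+\chi/10. \tag{15}
$$

Now compare the determinant of $Q$ with its trace. By Lemma 4(a),

$$
1.9^{\chi}\le(\det Q)^{1/m}\le\frac{\operatorname{tr}Q}m\le(1+\chi)\frac{\widehat R^2}{\eta^2}.
$$

Take logarithms, and use (15) and $R_1/\eta\le2^{14L}$:

$$
0.64\,\chi\le\ln(1+\chi)+19.5L+0.2\,\chi .
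$$

For $\chi\ge50L$ we have $\ln(1+\chi)\le0.01\chi$, and the inequality fails. Hence $T<50mL$. By (15), $\Delta\le2^{3L}e^{5.02L}\le2^{11L}$. This completes the induction.

By (14), there are $O(m^2L\log^22m)$ sweeps. By Lemma 5, they contain $O(m^2L^2\log^22m)$ stages in total. Each stage has at most $2N=O(mL^2)$ iterations. So the method stops within the stated bound, and Lemma 4(c) gives the accuracy. $\square$

### 3.5 Proofs of the remaining results

**Proof of Corollary 1.** The function $g$ is $\sqrt{|E|}$-Lipschitz, so $L$ is admissible with $\hat x=x^*$. The iterate $x$ is always feasible. At termination, $g(x)\le g(y)+\sqrt{|E|}\,2^{-12L}\le F^*+2^{1-L}$. $\square$

**Proof of Corollary 2.** Let $f$ be the objective plus the indicator of $\{Ax=b\}$. Let $g$ be the indicator of the nonnegative orthant, with scalar blocks.

A feasible rational system of linear inequalities has a solution of polynomial bit length, and so does a solvable rational linear program [23, Ch. 10]. Apply the first fact to the optimality conditions, with the complementarity pattern of an optimal solution. Apply the second to $\max\{\tau\le1:Ax=b,\ x\ge\tau\}$. This yields $x^*$ and $\hat x$ of polynomial length. Hence a fixed polynomial in the input length is admissible. We increase it if necessary so that $L\ge\log_2(1/\varepsilon)$, and apply Theorem 1.

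It remains to bound the lengths of the numbers. After (5), round each diagonal entry down to a multiple of $1/(100m)$. This preserves $Q'\succeq Q$ and multiplies the determinant by at least $0.99$, so it is allowed. The trace bound then shows that $Q$ has polynomial length.

In step 3 of a sweep, choose $\rho$ with a bounded number of significant binary digits. By (12), (13) and $1\le\Delta\le2^{11L}$, its exponent is polynomially bounded. The numbers $\Delta$ and $\delta^2$, and $\rho$ within a sweep, are multiplied polynomially many times by short rationals. All tests compare rationals after squaring.

Each ADMM iteration now consists of affine maps with rational coefficients of polynomial length, together with a clipping at zero. It adds only polynomially many bits to a common denominator of the iterate and to its numerators. The iterates can therefore be stored exactly. $\square$

**Proof of Theorem 2.** Perform one iteration with $P=I$, and set $\delta=\mathrm{res}$. Then run stages indefinitely, with $M=50\sqrt m$, $\theta=1/100$ and $N=16M^2/\theta^2=O(m)$. The proofs of Lemmas 2 and 3 apply unchanged.

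Take $F^\circ=0$ and $\mu=0$. Every state has $\mathcal L(x,y,0)=0$. Projections are firmly nonexpansive, so initially $V\le|z|^2$ and $\delta\le2|z|$. By Lemmas 1(c) and 3, $V\le|z|^2e^{0.09\chi}$ after $T=\chi m$ block kicks. Comparing determinant and trace gives

$$
1.9^\chi\le1+\chi e^{0.09\chi}|z|^2/\eta^2 .
$$

Thus $T=O(m\log(2+|z|/\eta))$ at all times. After $q$ quiet stages,

$$
|x-y|\le\delta\le2|z|\,2^{T/2}\,50^{-q/2}.
$$

Each stage has $O(m)$ iterations, and the bound follows. $\square$

**Proof of Theorem 3.** Place cameras at $(0,0,0)$, $(1,\varepsilon,0)$ and $(4,0,0)$, and observe all three directions exactly. The true configuration, scaled to satisfy the constraint, has objective $0$ and $|x^*|\le1$.

A feasible point has the form $x=(p,q,p+q)$, with $p=t_2-t_1$ and $q=t_3-t_2$. Keep only the component of each residual that lies in the plane of the cameras. This gives

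$$
g(x)\ge\frac{|p_2-\varepsilon p_1|+|q_2+\varepsilon q_1/3|+|p_2+q_2|}{\sqrt2}\ge\frac\varepsilon{\sqrt2}\,\Big|p_1-\frac{q_1}3\Big|. \tag{16}
$$

The first iterate $x^{(1)}$ is the feasible point of least norm. It depends smoothly on $\varepsilon$. So $x^{(1)}=\bar x+O(\varepsilon)$, where $\bar x$ has $p=q=(\frac14,0,0)$. Its components orthogonal to the observed directions are $O(\varepsilon)$. Shrinkage only shortens these components, so $|x^{(1)}-y^{(1)}|=O(\varepsilon)$, whatever the first penalty $\rho^{(1)}$ is.

The next iterate $x^{(2)}$ is the projection of $y^{(1)}-(\rho^{(1)}/\rho^{(2)})(x^{(1)}-y^{(1)})$ onto the feasible set. Since $\rho^{(1)}\le\rho^{(2)}$, we have $|x^{(2)}-y^{(1)}|\le3|x^{(1)}-y^{(1)}|$. By Lemma 1(a), $\mathrm{res}=O(\varepsilon)$ after two iterations.

Neither an iteration nor an increase of $\rho$ can increase $\mathrm{res}$. Moreover, $\mathrm{res}$ bounds both $|x-y|$ and the length of each subsequent step of $y$. Hence $|x^{(k)}-\bar x|=O(k\varepsilon)$, uniformly over all schedules.

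At $\bar x$ we have $p_1-q_1/3=1/6$. For $c$ small and $k\le c/\varepsilon$, this quantity stays above $0.15$. Then (16) gives $g(x^{(k)})\ge\varepsilon/10$. $\square$

## 4 Conclusion

The stall that motivates ShapeKick survives every nondecreasing scalar penalty schedule, but it is not inherent in ADMM. Repeating the schedule and kicking each block along its multiplier drift gives a polynomial iteration bound for every convex problem with a minimizer and a Slater point, once a size bound $L$ is supplied.

We do not know whether a nonmonotone scalar rule can achieve such a bound, whether Slater's condition can be dropped, or whether $L^4$ can be reduced to $L$ as it can for feasibility problems. It also remains to test whether more aggressive constants give a useful solver on real view graphs.
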